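# The price of not knowing the structure in linear quadratic teams

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online control of an unknown linear quadratic system when several learning algorithms are available, each designed for a different structure, and nobody knows which structure is present. The state is observed, the horizon $T$ is known, and the noise is Gaussian with known covariance $W\succeq I$. The system starts in steady state under a nominal controller. It lies in a known bounded set in which the optimal gain of each member uniformly stabilizes all members.

We give an algorithm, not computationally efficient, whose regret on every such system is that of the best candidate plus $\sqrt{qT}\,(\operatorname{tr}W^4)^{1/4}$, where $q$ is the number of inputs. This holds up to logarithmic factors, a factor equal to the number of candidates, and an additive term that is polylogarithmic in $T$. For large $T$, and when the set contains a neighborhood of a nondegenerate nominal system, no method achieves a smaller additive price, up to logarithms.

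For $N$ agents the price per agent is $N^{-1/4}\sqrt T$ under independent noise and $N^{1/2}\sqrt T$ under common noise. Under common noise, hiding the labels of a two-type mean-field team can force linear regret for horizons up to order $N^2$.

## 1 Introduction

Linear systems with quadratic costs (LQ systems) are the standard setting for studying learning in control. With $p$ states, $q$ inputs and isotropic noise, the optimal regret has order $q\sqrt{pT}$, up to logarithms and lower-order terms (Simchowitz and Foster, 2020). For $N$ agents this is $N^{1.5}\sqrt T$, so even the regret per agent grows with the population. Three lines of work bear on this difficulty.

The first exploits a structure that is known in advance. Gagrani et al. (2020) treat the mean-field teams of Arabneydi and Mahajan (2016), with every agent's type known, and obtain a per-agent bound that does not grow with the population. Sudhakara et al. (2021) treat identical agents on a known graph. Muehlebach et al. (2025) bound regret by the packing numbers of a given model class, and Liu (2026) classifies the local rates for a given affine family.

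The second asks what happens when the assumed structure is wrong. The bounds of B. Lee et al. (2024) for a misspecified basis contain a term linear in $T$. They leave switching to an unstructured learner for future work.

The third is model selection for bandits and episodic reinforcement learning. If the best candidate has regret $a\sqrt T$, general-purpose methods guarantee about $a^2\sqrt T$ (Agarwal et al., 2017; Pacchiano et al., 2020). Adaptation has an unavoidable cost even in linear bandits (Zhu and Nowak, 2021). In a large system, squaring $a$ can erase the whole benefit of the structure.

This leaves a basic question: how much is it worth to *know* the structure of an LQ system, as opposed to the system merely having it? Our main contribution is an answer, under the model and the uniform stability assumption of Section 2. The relevant scale is
$$\sqrt{\kappa T},\qquad \kappa=q\,(\operatorname{tr}W^4)^{1/2}.$$
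Any fixed list of learners can be matched simultaneously down to this scale, up to logarithms and a term polylogarithmic in $T$ (Theorem 1). Below it, for large $T$ and under a nondegeneracy condition, there are two learners that cannot both be matched (Theorem 2). For $W=I$ the scale is the geometric mean of $\sqrt T$ and the unstructured rate $q\sqrt{pT}$.

For large populations, the consequences depend on the noise. With $W=I$, one algorithm has per-agent regret governed by the system's description length per agent (Corollary 1). With common noise, one hidden bit per agent already rules out such a guarantee (Theorem 3).

The algorithm converts a candidate's behavior into a linear gain. It then measures how suboptimal that gain is, without learning a better one. Using fast estimates of a gap or an optimal value for model selection is an idea of Foster et al. (2019) and J. Lee et al. (2021); see also Kong and Valiant (2018). We also use random trace estimation (Hutchinson, 1989), complexity-penalized fitting (Barron and Cover, 1991), and a weighted form of gradient domination (Fazel et al., 2018).

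The lower bounds use the perturbations of Simchowitz and Foster (2020), which the nominal controller cannot see. These are combined with mixture arguments (Ingster and Suslina, 2003) and with Assouad's method for adaptive designs (Arias-Castro et al., 2013).

## 2 Background on LQ teams

### 2.1 System model

**System dynamics and per-step cost:** The global state $x_t\in\mathbb R^p$ and control $u_t\in\mathbb R^q$ satisfy
$$x_{t+1}=A_\theta x_t+B_\theta u_t+w_t,\qquad c(x,u)=x^\top Qx+u^\top Ru .$$
The $w_t$ are i.i.d. $\mathcal N(0,W)$ with $W\succeq I$. The parameter $\theta=[A_\theta,B_\theta]$ is unknown and lies in a known compact set $\Theta$. The matrices $Q,R,W$ and the horizon $T$ are known. Put $d=p+q$ and $\lambda=\|W\|$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{S_k}$ for the operator, Frobenius and Schatten norms.

**Mean-field teams:** For $N$ agents of bounded individual dimension, $p,q\asymp N$. We use the total cost, so regret per agent is regret divided by $N$. In a mean-field team the agents are partitioned into a set $\mathcal M$ of types. Agents of one type have the same matrices, and agents interact only through the average state and control of each type.

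Gagrani et al. (2020) allow private, type-level and global noise. For scalar agents and equal type sizes this gives
$$W=I+\sigma_v^2\operatorname{diag}(\mathbf 1\mathbf 1^\top,\dots,\mathbf 1\mathbf 1^\top)+\sigma_0^2\mathbf 1\mathbf 1^\top. \tag{1}$$
Our general results assume none of this structure.

**Admissible policies and performance criterion:** A policy chooses $u_t$ from the past states and controls and the current state, possibly at random. With $J(\theta)$ the optimal average cost, its regret is
$$\operatorname{Reg}(\pi,\theta)=\mathbb E\sum_{t=1}^Tc(x_t,u_t)-TJ(\theta).$$
We write $\operatorname{Reg}^+$ for the positive part.

### 2.2 Planning solution

Let $S_\theta$ be the stabilizing solution of the Riccati equation. The optimal control is $u=L_\theta x$, where
$$L_\theta=-(R+B_\theta^\top S_\theta B_\theta)^{-1}B_\theta^\top S_\theta A_\theta ,$$
and $J(\theta)=\operatorname{tr}(S_\theta W)$. We assume that for known $\beta\ge1$ and $\delta\in(0,1)$:

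**(A1)** $\beta^{-1}I\preceq Q,R\preceq\beta I$. Every $\theta\in\Theta$ is stabilizable, and $\|A_\theta\|,\|B_\theta\|,\|L_\theta\|\le\beta$.

**(A2)** $\|(A_\theta+B_\theta L_\phi)^k\|\le\beta\delta^k$ for all $\theta,\phi\in\Theta$ and $k\ge0$.

Assumption (A2) relaxes the contraction assumption (A5) of Gagrani et al. (2020). An example in every dimension is
$$Q=I,\quad R=I,\qquad\Theta=\{\|A\|\le\tfrac12,\ \|B\|\le\tfrac12\}. \tag{2}$$
Here comparison with zero control gives $\|S_\theta\|\le\frac43$. Hence $\|L_\theta\|\le\frac13$, and (A2) holds with $\delta=\frac23$.

Fix a nominal $\theta_0=[A_0,B_0]\in\Theta$, with Riccati solution $S_0$, gain $L_0$ and closed loop $F_0=A_0+B_0L_0$. The initial state has law $\nu$, the stationary law of the true system under $u=L_0x$.

Constants $c,C>0$ depend only on $(\beta,\delta)$ and may change from line to line. The symbols $\tilde O$ and $\tilde\Omega$ also hide powers of the logarithm of $d$, $\lambda$, $T$ and the number of candidates.

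## 3 Learning with an unknown structure

**Candidates and description lengths:** We are given a finite set $\Pi$ of admissible policies. They are arbitrary and come with no guarantee.

We also fix a *code*: a finite set $\mathcal C\subset\Theta$ with lengths $\ell(\phi)$ satisfying $\sum_{\phi\in\mathcal C}e^{-\ell(\phi)}\le1$. Define
$$\ell_T(\theta)=\min_{\phi\in\mathcal C}\{\ell(\phi)+T\|\phi-\theta\|_F^2\}.$$
This is not an additional assumption. The uniform code on a $T^{-1/2}$-net has $\ell_T(\theta)=\tilde O(d^2)$ for all $\theta\in\Theta$.

**The algorithm:** The algorithm is called `FIA`, for follow, imitate, audit. Set
$$\rho=\sqrt{\kappa T}+\lambda d,\qquad m=\lceil C_0\log(2d\lambda T|\Pi|)\rceil,$$
where $C_0=C_0(\beta,\delta)$ is large. Time is divided into *segments*. Each segment is followed by a *rest*, which consists of $m$ steps of $u=L_0x$ whose data are discarded.

The subroutine $\operatorname{Audit}(K,t)$ estimates the suboptimality of a gain $K$.

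1. Apply $u=Kx$ for a segment of $t$ steps. Let $\psi\in\mathcal C$ minimize
$$\sum_{s\le t}\|x_{s+1}-(A_\psi+B_\psi K)x_s\|^2+8\lambda\ell(\psi).$$
2. Put $\hat F=A_\psi+B_\psi K$ and compute
$$\hat\Sigma=\sum_{k\ge0}\hat F^kW(\hat F^k)^\top,\qquad \hat P=\sum_{k\ge0}(\hat F^k)^\top(Q+K^\top RK)\hat F^k,$$
$$H=\hat\Sigma^{1/2}\hat F^\top\hat P,\qquad\Gamma_0=HWH^\top .$$
3. Run $m$ segments of one step each. In the $i$-th, apply $u=Kx+\xi$ with a fresh $\xi\sim\mathcal N(0,(\rho/q)I)$, observe the next state $x^+$, and record
$$y_i=\hat\Sigma^{1/2}K^\top R\xi+H(x^+-\hat Fx).$$
4. Return $Z=\frac q\rho\big(\frac1m\sum_i\|y_i\|^2-\operatorname{tr}\Gamma_0-\|\Gamma_0\|_F\big)$.

A *trial* of candidate $\pi$ with budget $b$ starts with $K=L_0$. It has one stage for each power of two $t=1,2,4,\dots\le T$, and each stage has three steps.

- *Follow.* Run a fresh copy of $\pi$ for a segment of $t$ steps. If a proposed input would make $\sum_s\|u_s-Kx_s\|^2$ exceed $b$ in this segment, abandon the trial without applying that input.
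- *Imitate.* Let $\phi\in\mathcal C$ minimize $\sum_{s\le t}\|u_s-L_\phi x_s\|^2+\lambda\ell(\phi)$ on that segment. Set $K\leftarrow L_\phi$.
- *Audit.* If $t\cdot\operatorname{Audit}(K,t)>b$, abandon the trial.

`FIA` works in rounds with budgets $b=\rho,2\rho,4\rho,\dots\le\lambda dT$. In each round it gives every candidate one trial. A trial that is never abandoned lasts at least $T$ steps, so it ends the algorithm. If every trial in every round is abandoned, `FIA` uses $L_0$ for the remaining time.

**Regret bounds:**

**Theorem 1.** *Under (A1)–(A2), for every $\Pi$, every code and every $\theta\in\Theta$,*
$$\operatorname{Reg}(\mathtt{FIA},\theta)\le|\Pi|\cdot\tilde O\Big(\min_{\pi\in\Pi}\operatorname{Reg}^+(\pi,\theta)+\sqrt{\kappa T}+\lambda^2\big(\ell_T(\theta)+d\big)\Big).$$

For example, take a fixed number of subsets of $\Theta$ and a near-minimax policy for each. With the net code, `FIA` is then minimax up to logarithms on every one of these subsets whose minimax regret is at least $\sqrt{\kappa T}+\lambda^2d^2$.

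For the converse we need a nondegenerate nominal system.

**(A3)** $\Theta$ contains $[A_0-\Delta L_0,\,B_0+\Delta]$ whenever $\|\Delta\|\le1/\beta$. Moreover, $\|W^{1/2}F_0^\top S_0v\|\ge\|W^{1/2}v\|/\beta$ for all $v$.

In example (2), take $A_0=I/4$ and $B_0=0$, or $B_0=I/4$ if $p=q$. Then $F_0^\top S_0$ is a positive multiple of $I$, so (A3) holds for every $W$ with an absolute $\beta$.

**Theorem 2.** *Assume (A1)–(A3), and put $\kappa'=\kappa/\sqrt{1+\log p}$. Let $\lambda d^2\le\gamma\le c\sqrt{\kappa'T}$. There is a finite set $\Theta_1\subset\Theta$ such that:*

1. *some policy has regret $\tilde O(\gamma)$ on all of $\Theta_1$;*
2. *every policy with regret at most $\gamma$ at $\theta_0$ has regret at least $c\kappa'T/\gamma$ somewhere in $\Theta_1$.*

*Consequently, let $a\ge1$ and $f\ge0$. Suppose that for every two policies $\pi^1,\pi^2$, some policy has regret at most $a\big(\min_j\operatorname{Reg}^+(\pi^j,\theta)+f\big)$ for all $\theta\in\Theta$. Then*
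$$af+\lambda d^2\ge\tilde\Omega\big(\sqrt{\kappa T/a}\big).$$

Thus, for large $T$, the term $\sqrt{\kappa T}$ in Theorem 1 is optimal up to logarithms. For the noise (1), the price per agent is
$$\frac{\sqrt{\kappa T}}N\asymp\Big(N^{-1/4}+\sigma_v^2\frac{N^{1/2}}{|\mathcal M|^{3/4}}+\sigma_0^2N^{1/2}\Big)\sqrt T .$$
It vanishes with the population under private noise and diverges under global noise.

When $W=I$, the candidates can be built from the code itself. This handles exponentially many structures at once.

**Corollary 1.** *Assume (A1)–(A2) and $W=I$, and let the code contain $\theta_0$ with length 1. There is a set $\Pi$, not depending on $\theta$, such that for all $\theta\in\Theta$,*
$$\operatorname{Reg}(\mathtt{FIA},\theta)\le\tilde O\Big(\min_{\phi\in\mathcal C}\big\{\sqrt{dT\ell(\phi)}+T\|\phi-\theta\|_F^2\big\}+d^{3/4}\sqrt T+d\Big).$$
*In particular, for $N$ agents of bounded dimension, a single code gives all of the following bounds on regret per agent, for all $N$ and $T$:*

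- *$\tilde O\big(\sqrt{(1+|\mathcal M|^2/N)T}\big)$ for mean-field teams whose labels and number of types are unknown;*
- *$\tilde O\big(\sqrt{(1+k)T}\big)$ for heterogeneous agents on an unknown graph of average degree $k$;*
- *$\tilde O(T^{2/3})$ when the absolute values of the entries of $\theta$ sum to $O(N)$, which includes arbitrary pairwise couplings of size $O(1/N)$.*

The first and third bounds fail under common noise. Let $N$ be even, and let $\omega\in\{\pm1\}^N$ split scalar agents into two types of equal size. Take example (2) with $A_0=B_0=I/4$, so that $L_0=l_0I$ for a scalar $l_0$. Consider the mean-field team
$$x^i_{t+1}=\tfrac14x^i_t+\tfrac14u^i_t+\frac\epsilon N\sum_j\omega_j(u^j_t-l_0x^j_t)+w^i_t,\qquad W=I+\sigma_0^2\mathbf 1\mathbf 1^\top. \tag{3}$$

**Theorem 3.** *For every even $N$ and every $T$ there is an $\epsilon\in(0,\frac14]$ with the following property. Every policy, even one that knows everything in (3) except $\omega$, satisfies*
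$$\max_\omega\operatorname{Reg}(\pi,\omega)\ge c(1+N\sigma_0^2)\min\{T,N\sqrt T\}-CN(1+\sigma_0^2).$$
*The constants are absolute.*

For $\sigma_0=1$, the regret per agent is at least $cT-C$ whenever $T\le N^2$. With known labels it is $O(1)$.

## 4 Regret analysis

Fix $\theta$ and drop it from the notation. All gains below belong to $\{L_\phi:\phi\in\Theta\}$. For such a gain $K$, put $F_K=A+BK$. Define $\Sigma_K$ and $P_K$ as $\hat\Sigma$ and $\hat P$ were defined, with $F_K$ in place of $\hat F$. Set
$$G_K=RK+B^\top P_KF_K,\qquad\|M\|_K=\|M\Sigma_K^{1/2}\|_F,\qquad g(K)=\|K-L\|_L^2 .$$

For a run of $t$ steps, let $D_K=\sum_{s\le t}\|u_s-Kx_s\|^2$. We call $D_L$ the *loss*. Let $x^K$ be the trajectory under $u=Kx$ with the same initial state and noise. By (A2) and Young's convolution inequality,
$$\sum_{s\le t+1}\|x_s-x^K_s\|^2\le CD_K. \tag{4}$$

The next four lemmas are proved in the appendix.

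**Lemma 1.** *Over the full horizon, $\operatorname{Reg}\le C(\mathbb ED_L+\operatorname{tr}W)$ and $\mathbb ED_L\le C(\operatorname{Reg}^++\operatorname{tr}W)$.*

**Lemma 2.**

1. *$g(K)\asymp\|K-L\|_K^2\asymp\|G_K\|_K^2$.*
2. *Suppose $\|\hat F^k\|\le\beta\delta^k$ for all $k$. Form $\hat\Sigma,\hat P$ from $\hat F$ and $K$, and put $\hat G=RK+B^\top\hat P\hat F$. Then*
$$\big|\|\hat G\hat\Sigma^{1/2}\|_F-\|G_K\|_K\big|\le C\sqrt\lambda\,\|\hat F-F_K\|_F .$$
3. *$g(L_\phi)\le C\lambda\min\{d,\|\phi-\theta\|_F^2\}$.*

**Lemma 3.** *Let $x_1\sim\nu$, and fix $K$ and $M$ with $\|M\|\le C$. Then $Y=\sum_{s\le t}\|Mx^K_s\|^2$ has mean within $C\lambda d$ of $t\|M\|_K^2$. With probability at least $1-2e^{-z}$,*
$$\big|Y-t\|M\|_K^2\big|\le\tfrac12t\|M\|_K^2+C\lambda(d+z).$$

**Lemma 4.** *Let $\zeta_1,\dots,\zeta_t$ be centered and jointly Gaussian, with $\operatorname{Cov}\zeta_s\succeq cI$ and joint covariance at most $C\lambda I$. Suppose $w_s$ is independent of $(\zeta_{1:s},w_{1:s-1})$. Fix matrices with $\|M_\phi\|\le C$, and let $\hat\phi\in\mathcal C$ minimize $\sum_s\|w_s-M_\phi\zeta_s\|^2+8\lambda\ell(\phi)$. With probability at least $1-4e^{-z}$,*
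$$t\|M_{\hat\phi}\|_F^2\le C\lambda\min_{\phi\in\mathcal C}\{t\|M_\phi\|_F^2+\ell(\phi)+z\}.$$

For the proof of Theorem 1, put $z=m/64$ and $h=\lambda^2(\ell_T(\theta)+d+m)$. Let $\phi^\circ$ attain the minimum in $\ell_T(\theta)$.

We first study an *ideal process*. In it, each segment starts from a fresh draw from $\nu$, and the algorithm is not cut off at time $T$.

**Lemma 5.** *In the ideal process, given $K$ and $t\le T$, the output $Z$ of $\operatorname{Audit}(K,t)$ satisfies, with probability at least $1-6e^{-z}$,*
$$Z\le C\big(g(K)+h/t\big),\qquad g(K)\le C\big(Z^++h/t+\kappa/\rho\big).$$

*Proof.* Apply Lemma 4 with $\zeta_s=x_s$ and $M_\psi=A_\psi+B_\psi K-F_K$, and compare with $\phi^\circ$. This gives
$$\lambda\|\hat F-F_K\|_F^2\le Ch/t. \tag{5}$$
Condition on $\hat F$. Since $x^+=F_Kx+B\xi+w$,
$$y_i=\hat\Sigma^{1/2}\hat G^\top\xi+H(F_K-\hat F)x+Hw .$$
The three terms are independent. So the $y_i$ are i.i.d. $\mathcal N(0,\Gamma_1+\Gamma_0)$, where $\Gamma_1$ is the covariance of the first two terms. We have $\|H\|^2\le C\lambda$, $\operatorname{Cov}x\preceq C\lambda I$ and $\rho/q\ge\lambda$. Therefore
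$$0\le\frac q\rho\operatorname{tr}\Gamma_1-\|\hat G\hat\Sigma^{1/2}\|_F^2\le C\lambda\|\hat F-F_K\|_F^2. \tag{6}$$

Apply the Gaussian inequality (12) of the appendix to $m^{-1/2}(y_1,\dots,y_m)$. As $z=m/64$, the average of the $\|y_i\|^2$ is within
$$\tfrac12\|\Gamma_0+\Gamma_1\|_F\le\tfrac12\big(\|\Gamma_0\|_F+\operatorname{tr}\Gamma_1\big)$$
of its mean. Hence
$$\tfrac12\operatorname{tr}\Gamma_1-\tfrac32\|\Gamma_0\|_F\le\frac\rho qZ\le\tfrac32\operatorname{tr}\Gamma_1. \tag{7}$$
Hölder's inequality for Schatten norms, and then the triangle inequality in the series for $\hat\Sigma$, give
$$\|\Gamma_0\|_F=\|HW^{1/2}\|_{S_4}^2\le C\|\hat\Sigma\|_{S_4}\|W\|_{S_4}\le C\|W\|_{S_4}^2=C\kappa/q .$$
Combine this with (5)–(7) and parts 1 and 2 of Lemma 2. ∎

**Lemma 6.** *In the ideal process, consider a stage of length $t$ with incoming gain $K$.*

1. *The follow step has conditional expected loss at most $C(b+tg(K)+\lambda d)$.*
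2. *Suppose instead that the candidate runs for all $t$ steps without interruption. Let $K'$ be the gain that imitation then selects. With probability at least $1-4e^{-z}$,*
$$D_K\le C\big(D_L+tg(K)+h\big),\qquad tg(K')\le C(D_L+h).$$

*Proof.* By (4), $D_L\le CD_K+C\sum_{s\le t}\|(K-L)x^K_s\|^2$. The follow step enforces $D_K\le b$, so Lemmas 2 and 3 give part 1.

For part 2, put $Y_{\tilde K}=\sum_{s\le t}\|(\tilde K-L)x^L_s\|^2$ for any gain $\tilde K$. Inequality (4) for the gain $L$ gives
$$\big|D_{\tilde K}^{1/2}-Y_{\tilde K}^{1/2}\big|\le CD_L^{1/2}.$$
Apply Lemma 3 to $Y_K$ at level $z$, and to every $Y_{L_\phi}$ at level $z+\ell(\phi)$. The total failure probability is at most $4e^{-z}$. The bound on $D_K$ follows at once.

If $K'=L_\phi$, the minimizing property of $\phi$ gives
$$\begin{aligned}tg(K')&\le C\big(D_{L_\phi}+\lambda\ell(\phi)+D_L+h\big)\\&\le C\big(D_{L_{\phi^\circ}}+\lambda\ell(\phi^\circ)+D_L+h\big)\\&\le C\big(tg(L_{\phi^\circ})+D_L+h\big).\end{aligned}$$
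By part 3 of Lemma 2, $tg(L_{\phi^\circ})\le Ch$. ∎

**Proof of Theorem 1.**

*Step 1: every trial is cheap.* Work in the ideal process and condition on the start of a trial with budget $b$.

The first stage has $g(K)\le C\lambda d$. A later stage is reached only if the previous audit was passed. Since $\kappa T/\rho\le\rho\le b$, Lemma 5 then gives $tg(K)\le C(b+h)$, outside an event of probability $6e^{-z}$. We always have $tg(K)\le C\lambda dT$, and $e^{-z}\lambda dT\le1$. So the exceptional events, here and in Lemma 6, contribute at most $C$ in expectation.

By part 1 of Lemma 6, each follow step has expected loss at most $C(b+h)$. A completed follow step coincides with the uninterrupted run. So part 2 of Lemma 6, with Lemmas 2 and 3, gives the same bound for the $t$-step segment of the audit. Each one-step segment has expected loss at most $\rho+C\lambda d\le Cb$.

A rest that starts at $x$ has expected loss at most $C(\|x\|^2+m\lambda d)$. By (4),
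$$\|x\|^2\le CD_L+2\max_{s\le T+1}\|x^L_s\|^2,$$
where both terms refer to the preceding segment. By (12) and a union bound, the maximum has mean at most $C\lambda(d+m)$.

A trial has at most $Cm^2$ segments. Its expected loss, including rests, is therefore at most $Cm^3(b+h)$.

*Step 2: a good candidate survives.* Fix $\pi\in\Pi$, and let $\bar D$ be its expected loss over $T$ steps. In a trial of $\pi$, generate an uninterrupted run for each of the at most $m$ stages. By Markov's inequality, their losses sum to at most $8m\bar D$ with probability at least $7/8$. The exceptional events of Lemmas 5 and 6 have total probability at most $10me^{-z}\le1/8$.

Outside these events, argue stage by stage. Each imitated gain satisfies $tg(K')\le C(m\bar D+h)$, with a constant that does not depend on earlier stages. Lemma 5 gives a bound of the same form on $tZ$. Lemma 6 gives one on $D_K$ in the next stage, and in the first stage as well because $g(L_0)\le C\lambda d$.

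So there is a $b^*=C(m\bar D+h)$ such that a trial of $\pi$ with $b\ge b^*$ is abandoned with conditional probability at most $1/4$.

*Step 3: summing over rounds.* The final use of $L_0$ has expected loss at most $C\lambda dT$. Count it as one more round, with the next budget in the sequence. There are then at most $m$ rounds.

Let $b_1\le2b^*+\rho$ be the first number $2^i\rho$ that is at least $b^*$. The round with budget $2^ib_1$ is reached with probability at most $4^{-i}$. By Step 1, the ideal process has expected loss at most
$$C|\Pi|m^4(m\bar D+\rho+h). \tag{8}$$

*Step 4: the actual process.* A rest started at $x$ ends with law $\mathcal N(F_{L_0}^mx,\Sigma)$, where $\Sigma\succeq I$ does not depend on $x$. Averaging this law over $x'\sim\nu$ gives $\nu$. Its total variation distance from $\nu$ is therefore at most $\beta\delta^m(\|x\|+\mathbb E\|x'\|)$.

Within a segment, the input is a fixed stabilizing feedback plus a deviation. The deviation is either bounded by $\sqrt{\lambda dT}$ or is one of the Gaussian probes. By (A2), a segment and its rest together multiply the contribution of the starting state by at most $C\delta^m\le\frac12$. So all fourth moments of states and inputs up to time $T$ are bounded by a fixed polynomial in $d\lambda T$.

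Couple the actual and ideal processes maximally at the end of each rest. They separate before time $T$ with probability at most $\delta^m$ times such a polynomial. By Cauchy–Schwarz, separation adds at most 1 to the expected loss when $C_0$ is large.

Finally, apply Lemma 1 to both `FIA` and $\pi$ in (8). ∎

**Proof of Corollary 1.** For each power of two $t\le T$, let $\Pi$ contain the following policy. It applies $u=L_0x+\xi$ with i.i.d. $\xi\sim\mathcal N(0,I)$ for $t$ steps. It then chooses $\hat\phi\in\mathcal C$ minimizing
$$\sum_s\|x_{s+1}-A_\phi x_s-B_\phi u_s\|^2+8\ell(\phi),$$
and uses $L_{\hat\phi}$ from then on.

Apply Lemma 4 with $\zeta_s=(x_s,u_s)$ and $M_\phi=\phi-\theta$, and integrate over $z$. Together with Lemma 2, this bounds the expected loss, for every $\phi\in\mathcal C$, by
$$C\Big(dt+\frac{T(\ell(\phi)+1)}t+T\|\phi-\theta\|_F^2\Big).$$
If $\ell(\phi)\le dT$, take $t\asymp\max\{1,\sqrt{T(\ell(\phi)+1)/d}\}$. Then apply Lemma 1 and Theorem 1, using $\ell(\phi)\le\sqrt{dT\ell(\phi)}$. If $\ell(\phi)>dT$, the bound already obtained for $\theta_0$ is $\tilde O(dT)$, which suffices.

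For the examples, encode the discrete structure and round the free real entries to a grid of mesh $1/(d\sqrt T)$. Replace each resulting matrix by a nearest point of $\Theta$, which at most doubles the error. Naming the class and its size costs a further $O(\log d)$.

A mean-field team has length $\tilde O(N+|\mathcal M|^2)$. A matrix with $O((1+k)N)$ nonzero entries has length $\tilde O((1+k)N)$. In the third example, keep the $kN$ largest entries. The others are $O(1/k)$ each, so their squares sum to $O(N/k)$. The regret per agent is then $\tilde O(\sqrt{kT}+T/k)$, and we take $k=\lceil T^{1/3}\rceil$. ∎

## 5 Lower bounds

Both proofs use systems of the form $[A_0-\Delta L_0,B_0+\Delta]$. With $\eta_t=u_t-L_0x_t$, their dynamics are
$$x_{t+1}=A_0x_t+B_0u_t+\Delta\eta_t+w_t .$$
All of them have $F_{L_0}=F_0$ and $P_{L_0}=S_0$. They share the matrix $\Sigma_{L_0}\succeq W$, and hence the initial law. Since $RL_0+B_0^\top S_0F_0=0$, they satisfy
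$$G_{L_0}=\Delta^\top S_0F_0. \tag{9}$$

### 5.1 Proof of Theorem 2

**The alternatives:** Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $W$, and let $r$ maximize $r\lambda_r^4$. Then $\operatorname{tr}W^4\le r\lambda_r^4(1+\log p)$. If $r$ is below a large absolute constant $r_0$, replace it by 1. In either case $q\sqrt r\,\lambda_r^2\ge c\kappa'$.

Let the columns of $V\in\mathbb R^{p\times r}$ be the top $r$ orthonormal eigenvectors of $W$. Put $r'=\min(r,q)$ and $n_b=\lfloor q/r'\rfloor$, so that $n_br'\ge q/2$. Let $E_1,\dots,E_{n_b}\in\mathbb R^{r'\times q}$ select disjoint blocks of inputs.

We need matrices $U_1,\dots,U_{n_c}\in\{\pm1\}^{r\times r'}$ with three properties.

- (i) $\|U_j\|^2\le Cr$.
- (ii) $\|\sum_j\mu_jU_j\|^2\le C\sqrt r$ for every probability vector $\mu$ with $\max_j\mu_j\le1/r$.
- (iii) $\|U_j-U_{j'}\|_F^2\ge rr'$ for $j\ne j'$.

For $r=1$, take $n_c=1$ and $U_1=1$. Otherwise take $n_c=\lceil e^{2\sqrt r}\rceil$ matrices with independent uniform signs.

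A sum of $k$ of these matrices has norm at most $C\sqrt k(\sqrt r+v)$ with probability at least $1-2e^{-v^2}$ (Vershynin, 2018, Theorem 4.4.5). Take $v^2=k\log n_c+3$ and a union bound over all subsets of sizes $k=1$ and $k=r$. With probability at least $1-4e^{-3}$, this gives (i), and (ii) for uniform distributions on $r$-sets. Every $\mu$ in (ii) is a convex combination of those distributions. By Hoeffding's inequality, (iii) fails with probability at most $n_c^2e^{-r/8}<\frac12$. So the matrices exist.

Let $\Theta_1$ consist of the systems $\theta_{ij}$ with
$$\Delta_{ij}=\tau W^{1/2}VU_jE_i,\qquad\tau^2=\frac{\epsilon n_b}{\gamma\sqrt r},$$
where $\epsilon=\epsilon(\beta,\delta)$ is small. By (i) and $\gamma\ge\lambda d^2$, we have $\|\Delta_{ij}\|^2\le C\epsilon$. So $\Theta_1\subset\Theta$ by (A3). Lemma 2, (9) and (A3) give
$$\|L_{\theta_{ij}}-L_0\|_{L_0}^2\ge c\|W^{1/2}\Delta_{ij}\|_F^2\ge c\tau^2\lambda_r^2rr'\ge c\epsilon\kappa'/\gamma. \tag{10}$$

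Put $y_t=V^\top W^{-1/2}(x_{t+1}-A_0x_t-B_0u_t)$. Under $\theta_{ij}$, this is $\tau U_jE_i\eta_t$ plus standard Gaussian noise.

**Part 1:** The range of $\gamma$ implies $T\ge q$. For $t\le q$, let $\eta_t$ be $\alpha$ times the $t$-th coordinate vector. This reveals $\alpha\tau U_jE_i$ in standard Gaussian noise. By (iii), distinct alternatives have means at squared distance at least $\alpha^2\tau^2rr'$.

Choose $\alpha$ so that this quantity equals $C\sqrt r\log(2dT)$. Minimum-distance decoding then errs with probability at most $n_bn_c\exp(-\alpha^2\tau^2rr'/8)\le1/T$. Afterwards use the optimal gain of the decoded system. By (A2), the expected loss is at most $Cq(\alpha^2+\lambda d)=\tilde O(\gamma)$. Lemma 1 gives part 1.

**Part 2:** Let a policy have regret at most $\gamma$ at $\theta_0$, and write $\mathbb P_0$ for its law there. By Lemma 1, $\mathbb E_0\sum_t\|\eta_t\|^2\le C_1\gamma$. Fix a block $i$ with $\mathbb E_0\sum_t\|E_i\eta_t\|^2\le C_1\gamma/n_b$, and put $v_t=\tau E_i\eta_t$. By Markov's inequality, the event
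$$\mathcal E_1=\Big\{\sum_t\|\eta_t\|^2\le20C_1\gamma,\quad\sum_t\|v_t\|^2\le20C_1\epsilon/\sqrt r\Big\}$$
has $\mathbb P_0$-probability at least $0.9$.

Under $\mathbb P_0$, insert independent Brownian bridges so that $y_t=Y(t)-Y(t-1)$ for a standard Brownian motion $Y$. The process $v(s)=v_{\lceil s\rceil}$ is predictable. Define
$$\Lambda_j(s)=\exp\Big(\int_0^s\langle U_jv,dY\rangle-\frac12\int_0^s\|U_jv\|^2\Big),\qquad\bar\Lambda=\frac1{n_c}\sum_j\Lambda_j .$$
Then $\Lambda_j(T)$ is the likelihood ratio of $\theta_{ij}$ to $\theta_0$. Moreover,
$$d\bar\Lambda=\bar\Lambda\,\Big\langle\sum_j\mu_jU_jv,\,dY\Big\rangle,\qquad\mu_j=\frac{\Lambda_j}{n_c\bar\Lambda}.$$

Stop at time $T$, or earlier if one of the following occurs:

- (a) $\int\|v\|^2$ reaches $40C_1\epsilon/\sqrt r$;
- (b) some $\Lambda_j$ reaches $e^{\sqrt r}$;
- (c) $\bar\Lambda$ reaches $\frac12$.

Case (a) cannot occur on $\mathcal E_1$.

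Up to the stopping time, (i) bounds the quadratic variation of each $\log\Lambda_j$ by $C\epsilon\sqrt r$. By the exponential martingale inequality, (b) has probability at most $n_c\exp(-\sqrt r/(C\epsilon))\le0.05$.

Up to the stopping time we also have $\mu_j\le1/r$. This is trivial for $r=1$, and otherwise $\mu_j\le2e^{-\sqrt r}\le1/r$. So (ii) bounds the quadratic variation of $\log\bar\Lambda$ by $C\epsilon$. Its drift is minus half its quadratic variation, so (c) has probability at most $0.05$ for small $\epsilon$. Therefore
$$\mathbb P_0\big(\mathcal E_1\cap\{\bar\Lambda(T)\ge\tfrac12\}\big)\ge0.8. \tag{11}$$

Next apply Lemma 3 under $\theta_0$, at level $\log(20n_c)\le Cd$, and use (10). With probability at least $0.9$, for every $j$,
$$\sum_t\|(L_{\theta_{ij}}-L_0)x_t^{L_0}\|^2\ge c\epsilon\kappa'T/\gamma-C\lambda d .$$
If $\mathcal E_1$ also holds, then (4) gives, for every $j$,
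$$\sum_t\|u_t-L_{\theta_{ij}}x_t\|^2\ge c\epsilon\kappa'T/\gamma-C\gamma .$$
Let $\mathcal E$ be the event that these last inequalities all hold. It depends only on the trajectory. By (11),
$$\frac1{n_c}\sum_j\mathbb P_{\theta_{ij}}(\mathcal E)=\mathbb E_0[\bar\Lambda(T)\mathbf 1_{\mathcal E}]\ge0.35 .$$
So some $\theta_{ij}$ has expected loss at least $0.35(c\epsilon\kappa'T/\gamma-C\gamma)$. Lemma 1 gives part 2 once the constant in the upper limit on $\gamma$ is small enough.

**The consequence:** Put $\gamma=af+\lambda d^2$. If $\gamma>c\sqrt{\kappa'T}$, there is nothing to prove. Otherwise let $\pi^1$ be $u=L_0x$, which has zero regret at $\theta_0$. Let $\pi^2$ be the policy of part 1. The combined policy has regret at most $\gamma$ at $\theta_0$ and $\tilde O(a\gamma)$ on $\Theta_1$. Part 2 gives $\kappa'T/\gamma\le\tilde O(a\gamma)$, which is the claim. ∎

### 5.2 Proof of Theorem 3

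Put $e=\mathbf 1/\sqrt N$ and $\bar\omega=\omega/\sqrt N$. System (3) has $\Delta=\epsilon e\bar\omega^\top$ and $\lambda=1+N\sigma_0^2$. Take $\epsilon^2=c_1\min\{1,N/\sqrt T\}$, where $c_1$ is a small absolute constant. Restrict attention to labelings with $\omega_{2i}=-\omega_{2i-1}$, which have $N/2$ free bits.

**The optimal gain:** The Riccati equation splits over the plane $\operatorname{span}(e,\bar\omega)$ and its orthogonal complement. On the complement, the optimal gain is $l_0I$. On the plane, it is a $2\times2$ equation that depends only on $\epsilon$, and its solution is analytic near $\epsilon=0$.

For both signs of $\epsilon$ we have $S\preceq P_{L_0}=S_0$, with equality at $\epsilon=0$. Hence $S=S_0+O(\epsilon^2)$. The identity
$$L-L_0=-(R+B^\top SB)^{-1}(RL_0+B^\top SF_0)$$
and (9) now give
$$L_\omega=L_0-\gamma_0\epsilon\,\bar\omega e^\top+M_\omega .$$
Here $\gamma_0>0$ is an absolute constant, $\|M_\omega\|\le C\epsilon^2$, and $M_\omega$ has rank at most 2.

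Suppose that the expected loss is at most $c_1\epsilon^2\lambda T$ for every such $\omega$. By (4), any matrix $M$ of rank at most 2 then satisfies $\mathbb E\sum_t\|Mx_t\|^2\le C\|M\|^2\lambda T$. With $\chi_t=e^\top x_t$, it follows that
$$\mathbb E\sum_t\|\eta_t\|^2\le C\epsilon^2\lambda T,\qquad\mathbb E\sum_t\|\eta_t+\gamma_0\epsilon\bar\omega\chi_t\|^2\le Cc_1\epsilon^2\lambda T .$$

**Small loss reveals the labels:** Given the past, $\chi_t$ is Gaussian with variance at least $\lambda$. So $\mathbb P(\chi_t^2\le c\lambda)\le0.025$ for a small $c$. Apply Markov's inequality to the number of such times. It gives $\sum_t\chi_t^2\ge c\lambda T/2$ with probability at least $0.95$.

Define $\hat\omega=-\sum_t\eta_t\chi_t\big/\big(\gamma_0\epsilon\sum_t\chi_t^2\big)$. By Cauchy–Schwarz,
$$\|\hat\omega-\bar\omega\|^2\le\frac{\sum_t\|\eta_t+\gamma_0\epsilon\bar\omega\chi_t\|^2}{\gamma_0^2\epsilon^2\sum_t\chi_t^2}.$$
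For small $c_1$, the right side is at most $0.05$ with probability at least $0.9$. Each coordinate of $\hat\omega$ with the wrong sign contributes at least $1/N$ to the left side. So the signs of $\hat\omega$ recover the free bits with an expected error fraction of at most $0.2$.

**The data do not reveal the labels:** We have $e^\top W^{-1}e=1/\lambda$. Flipping the $i$-th pair therefore changes the law of the trajectory by the Kullback–Leibler divergence
$$\frac{2\epsilon^2}{\lambda N}\,\mathbb E_\omega\sum_t(\eta_t^{2i-1}-\eta_t^{2i})^2 .$$
Its average over $i$ and $\omega$ is at most $C\epsilon^4T/N^2\le Cc_1^2$. By the two-point testing bound and the inequalities of Pinsker and Jensen, every estimator has an average error fraction of at least $\frac12(1-Cc_1)>0.2$.

This is a contradiction. So some $\omega$ has expected loss at least
$$c_1\epsilon^2\lambda T=c_1^2\lambda\min\{T,N\sqrt T\}.$$
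Apply Lemma 1 with $\operatorname{tr}W=N(1+\sigma_0^2)$. ∎

## 6 Conclusion

We studied learning in LQ systems whose structure is not known in advance. Under (A1)–(A3) and for large $T$, choosing among a fixed number of learners has additive price $\sqrt{qT}\,(\operatorname{tr}W^4)^{1/4}$, up to logarithms. Under independent noise, per-agent regret that grows only polylogarithmically with the population requires that a suitable structure exist, but not that it be known. Under common noise, knowing the agents' types can separate bounded from linear regret per agent.

**Limitations:** `FIA` searches over a code and is not efficient as stated. We have not shown that the factor $|\Pi|$, the logarithmic factors, or the term $\lambda^2(\ell_T+d)$ are optimal. Under global noise that last term is polynomial in $N$, so the bounds match only for horizons that are polynomially large in $N$.

## A Appendix: Regret analysis

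### A.1 Preliminary results

Assumptions (A1)–(A2) give
$$\|P_K\|\le C,\qquad \|G_K\|\le C,\qquad W\preceq\Sigma_K\preceq C\lambda I,\qquad \operatorname{tr}\Sigma_K\le C\operatorname{tr}W .$$

We use Lemma 1 of Laurent and Massart (2000). If $\zeta\sim\mathcal N(0,\Gamma)$, then with probability at least $1-2e^{-z}$,
$$\big|\|\zeta\|^2-\operatorname{tr}\Gamma\big|\le2\|\Gamma\|_F\sqrt z+2\|\Gamma\|z\le\tfrac12\operatorname{tr}\Gamma+4\|\Gamma\|z. \tag{12}$$

### A.2 Proof of Lemma 1

If either the regret or the expected loss is finite, then all states and inputs are square integrable. The Bellman equation gives
$$\operatorname{Reg}=\mathbb E\sum_t(u_t-Lx_t)^\top(R+B^\top SB)(u_t-Lx_t)+\mathbb Ex_1^\top Sx_1-\mathbb Ex_{T+1}^\top Sx_{T+1}.$$
This proves the first inequality. It also shows that the trajectory $(x^L,Lx^L)$ has expected cost at most $TJ+C\operatorname{tr}W$.

For the second inequality, we first bound the finite-horizon optimum, following Lincoln and Rantzer (2006). The Riccati map $\mathcal R$ is monotone and concave, with $\mathcal R(S)=S$ and $\mathcal R(0)=Q\succeq cS$. Thus $\mathcal R(aS)\succeq(a+c(1-a))S$ for $a\in[0,1]$. By induction, $\mathcal R^k(0)\succeq(1-(1-c)^k)S$. By dynamic programming, every nonanticipative input sequence has expected cost at least
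$$\sum_{k<T}\operatorname{tr}\big(\mathcal R^k(0)W\big)\ge TJ-C\operatorname{tr}W .$$
Apply this bound to the average of the trajectories $(x,u)$ and $(x^L,Lx^L)$. The parallelogram identity gives
$$\tfrac14\,\mathbb E\sum_tc(x_t-x^L_t,\,u_t-Lx^L_t)\le\tfrac12\operatorname{Reg}+C\operatorname{tr}W .$$
Since $u-Lx=(u-Lx^L)-L(x-x^L)$, the left side is at least $c\,\mathbb ED_L$. ∎

### A.3 Proof of Lemma 2

1) Consider the noise-free system on an infinite horizon, with $x_1\sim\mathcal N(0,W)$. There, $\mathbb E\sum_s\|Mx^K_s\|^2=\|M\|_K^2$. Applying (4) with each of the two gains gives
$$\mathbb E\sum_s\|x^K_s-x^L_s\|^2\le C\min\{\|K-L\|_K^2,\|K-L\|_L^2\}.$$
The triangle inequality yields the first equivalence.

For the second, let $\mathcal V(\eta)$ be the expected total cost of $u_s=Kx_s+\eta_s$. Here $\eta$ ranges over the Hilbert space of sequences that depend on $x_1$ and have $\|\eta\|^2=\mathbb E\sum_s\|\eta_s\|^2<\infty$.

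The functional $\mathcal V$ is quadratic. Its quadratic part is at most $C\|\eta\|^2$ by (4). It is at least $c\|\eta\|^2$, because the per-step cost dominates a constant multiple of $\|u-Kx\|^2$. Telescoping $x^\top P_Kx$ gives
$$\mathcal V(\eta)=\mathcal V(0)+\mathbb E\sum_s\big(2\eta_s^\top G_Kx_s+\eta_s^\top(R+B^\top P_KB)\eta_s\big).$$
So $\nabla\mathcal V(0)=(2G_Kx^K_s)_s$, which has squared norm $4\|G_K\|_K^2$. The minimizer is $\eta^*=((L-K)x^L_s)_s$, which has squared norm $g(K)$. Since $\nabla\mathcal V(0)=-\nabla^2\mathcal V\,\eta^*$, these two norms are comparable.

2) Let $\varepsilon=\|\hat F-F_K\|_F$. Telescoping gives $\|\hat F^k-F_K^k\|_F\le\beta^2k\delta^{k-1}\varepsilon$. Hence $\|\hat P-P_K\|_F+\|\hat G-G_K\|_F\le C\varepsilon$.

The two quantities being compared are the $\ell^2$ Frobenius norms of the sequences $(\hat G\hat F^kW^{1/2})_k$ and $(G_KF_K^kW^{1/2})_k$. Their $k$-th terms differ by at most $C(k+1)\delta^k\sqrt\lambda\,\varepsilon$. The triangle inequality finishes the proof.

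3) The bound $C\lambda d$ follows from $\operatorname{tr}\Sigma_L\le C\operatorname{tr}W$. For the other bound, use part 2 with $K=L_\phi$ and $\hat F=A_\phi+B_\phi L_\phi$. Then $\hat P=S_\phi$ and $\hat G=(B-B_\phi)^\top S_\phi\hat F$. So $\|G_K\|_K\le C\sqrt\lambda\|\phi-\theta\|_F$, and part 1 applies. ∎

### A.4 Proof of Lemma 3

We have
$$\operatorname{Cov}x^K_s-\Sigma_K=F_K^{s-1}(\Sigma_{L_0}-\Sigma_K)(F_K^{s-1})^\top .$$
This matrix has trace norm at most $C\delta^{2(s-1)}\operatorname{tr}W$, which gives the claim about the mean.

By (A2), the stacked vector $(Mx^K_s)_{s\le t}$ is the image of $(x_1,w_1,\dots,w_{t-1})$ under a linear map of norm at most $C$. Its covariance therefore has norm at most $C\lambda$. Apply (12). ∎

### A.5 Proof of Lemma 4

Put $Y_\phi=\sum_s\|M_\phi\zeta_s\|^2$ and $X_\phi=\sum_s\langle w_s,M_\phi\zeta_s\rangle$. Successive conditioning shows that $\exp\big(\pm X_\phi/(2\lambda)-Y_\phi/(8\lambda)\big)$ has mean at most 1.

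Apply Markov's inequality to these variables and (12) to $Y_\phi$, each at level $z+\ell(\phi)$. With probability at least $1-4e^{-z}$, for all $\phi\in\mathcal C$,
$$2|X_\phi|\le\tfrac12Y_\phi+4\lambda(\ell(\phi)+z),$$
$$ct\|M_\phi\|_F^2-C\lambda(\ell(\phi)+z)\le Y_\phi\le C\lambda\big(t\|M_\phi\|_F^2+\ell(\phi)+z\big).$$
The estimate $\hat\phi$ minimizes $Y_\phi-2X_\phi+8\lambda\ell(\phi)$. So, for every $\phi$,
$$\tfrac12Y_{\hat\phi}+4\lambda\ell(\hat\phi)\le\tfrac32Y_\phi+12\lambda\ell(\phi)+8\lambda z .$$
Insert the lower bound on $Y_{\hat\phi}$ and the upper bound on $Y_\phi$. ∎
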